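# Optimal Sampling for Indirect Source Retrieval Is Uncomputable with Correlated Corruptions and Pre-Sampling Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic bandpass Gaussian signal with $N$ frequencies is hidden, and each of $k$ sensors takes noisy samples of its own corrupted copy. Mohammadi, Fallah and Marvasti asked where the samples should be placed, and answered this for independent corruptions at low and at high rates. We ask whether the optimal distortion can be determined at all rates when the corruptions have an arbitrary covariance. We let $N\to\infty$ at fixed rates, signal-to-noise ratios and relative band position.

If the signals are sampled directly, the limit exists and can be computed to any accuracy. If each sampler may be preceded by one passive time-invariant filter, no algorithm estimates the optimal distortion to within a certain absolute fraction of the signal power. The number of sensors is part of the input.

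The impossibility persists when the filters are prescribed from a list of four explicit all-pass filters, so that only the sampling times are free. It also holds with no filter on one explicit multiband support. The results apply both to the remote signal and to the set of corrupted signals. The proof is a reduction from the undecidability theorem of Bowen, Chapman and Vidick for tailored games.

## 1 Introduction

A sampling counterpart of the Gaussian CEO theorem would be a formula for the least distortion achievable at given sampling rates. We show that, once correlated corruptions and pre-sampling filters are both admitted, no such formula can be evaluated by an algorithm, even approximately.

### A. System model

Let $N$ be even and $\omega=2\pi/T$. The remote signal is
$$S(t)=\sum_{\ell=N_1}^{N_1+N-1}\big[A_\ell\cos(\ell\omega t)+B_\ell\sin(\ell\omega t)\big],\qquad t\in[0,T],$$
with $N_1\ge1$ and independent $\mathcal N(0,1)$ coefficients. Sensor $i\in\{1,\dots,k\}$ sees $S_i=S+W_i$. The $k$ perturbations of each Fourier coefficient form an $\mathcal N(0,\Gamma)$ vector. These vectors are independent of one another and of $S$. The model of [1] is the case $\Gamma=\eta I$.

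We distinguish three kinds of samplers.

- A **plain** sampler reads $S_i$ at $m_i$ times of our choice. Each sample has independent $\mathcal N(0,\sigma_i^2)$ noise. This is the sampler of [1].
- A **filtered** sampler first applies a real time-invariant filter with response $|H_i(\ell)|\le1$ at frequency $\ell\omega$. This is the sampler of [2].
- A **linear** sampler reads any $m_i$ linear functionals of $S_i$ without noise. It is at least as powerful as the other two, and we use it only for lower bounds.

Reconstructions are conditional expectations given all the samples. Distortions are normalized by signal power:
$$d_{\mathsf a}=\frac1{NT}\int_0^T\mathbb E|\hat S-S|^2dt,\qquad d_{\mathsf b}=\frac{1}{NT\sum_i(1+\Gamma_{ii})}\sum_i\int_0^T\mathbb E|\hat S_i-S_i|^2dt .$$

An **instance** consists of $k$, a positive definite $\Gamma$, rates $r_i\ge0$ and noise levels $s_i>0$, all rational. It prescribes $m_i=\lfloor r_iN\rfloor$ and $\sigma_i^2=s_iN$. Given the band position $N_1=N_1(N)$, the **optimal distortion** $d^*$ of a class of samplers is the lower limit, over even $N$, of the infimum of $d_{\mathsf a}$ (or $d_{\mathsf b}$) over that class.

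### B. Related works

*Sampling and distortion.* For $\Gamma=\eta I$ and plain samplers, [1] finds the optimum when $\sum_i m_i\le N$ and when every sensor exceeds the Nyquist rate. In between it gives lower bounds. For a single signal, [2] shows that a passive filter never helps. Filter-bank sampling of one stationary source is analyzed in [3]. When bits are counted instead of samples, the Gaussian CEO problem with independent corruptions has an explicit solution [4].

*Distributed linear compression.* Unrestricted linear samplers lead to the distributed Karhunen–Loève transform [5]. Finite-dimensional problems of this kind are NP-hard [6].

*Uncomputability.* The theorem $\mathrm{MIP}^*=\mathrm{RE}$ [7] shows that certain optimizations over projections of unbounded size cannot be approximated. We use its strengthening by Bowen, Chapman and Vidick [8]. The work closest to ours is [9], which passes from such games to the uncomputability of Gaussian network capacity. There the designer may use arbitrary codes. We know of no earlier result in which the design variables are sampling times.

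### C. Our contributions

**With filters.** From a Turing machine we construct an instance and a threshold. If the machine halts, sampling on the grid $\{0,T/N,\dots,(N-1)T/N\}$ after fixed filters meets the threshold for large $N$. If it does not halt, even linear samplers miss the threshold by an absolute constant. Every class of samplers between these two extremes therefore has an uncomputable optimal distortion. The instances have correlated corruptions and unboundedly many sensors.

**Without filters.** For plain samplers on a band with $N_1/N$ tending to a rational number, the optimal distortion is computable for every instance. This includes the intermediate rates of [1].

### D. Proof techniques

The games of [8] call for matrices with no useful structure, whereas a sampling pattern on the grid is only a diagonal matrix. We bridge this gap in three steps.

1. We reduce the game to polynomial identities of bounded length, using the Hadamard-code tests of [10] and a matrix linearity test as in [11].
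2. We write every matrix of a perfect strategy, on almost all of a larger space, as a product of a *bounded* number of reflections. Each reflection is a sampling pattern, taken with or without one fixed filter. This rests on a theorem about permuting in place (Appendix B). It also uses square waves in time and frequency as Pauli matrices, an idea familiar from [12].
3. We choose $\Gamma$ so that a good reconstruction must multiply these reflections and verify the identities. The products are carried by tangent vectors to the set of low-rank matrices.

### E. Notation and organization

We write $e(x)=\exp(2\pi\sqrt{-1}\,x)$. For square matrices, $\tau$ is the trace divided by the dimension, $\|B\|^2=\tau(B^*B)$, and $\|B\|_1=\tau(|B|)\le\|B\|$. Projections are orthogonal, and $P^\perp=I-P$. A *reflection* is a Hermitian matrix with square $I$. A *sign matrix* is a diagonal reflection. We put $\operatorname{sgn}0=1$. Outside Section 4.6, constants in $O(\cdot)$ are absolute.

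Section 2 states the results, Section 3 puts the problem in matrix form, and Section 4 contains the proofs. Appendix A collects quoted results and two short lemmas. Appendix B proves the permutation theorem.

## 2 Main Results

Let $\lambda=\sqrt{\log_2N}$, $L=2^{\lfloor\lambda\rfloor}$, $J=\lfloor\lambda/4\rfloor$ and $\epsilon_j(\ell)=\operatorname{sgn}\cos(2\pi L^j\ell/N)$. Define
$$H_\star(\ell)=(-1)^{\#\{1\le j\le J:\ \epsilon_{2j-1}(\ell)=\epsilon_{2j}(\ell)=-1\}}.\tag{1}$$
The four **standard filters** have responses $1$, $e(1/6)$, $e(-1/6)$ and $H_\star$ on positive frequencies. They do not depend on the instance.

**Theorem 1 (Reconstruction of the remote signal).** *There are an absolute constant $c>0$ and an algorithm with the following property. Given a Turing machine $M$, it outputs an instance with all $r_i\in\{\frac12,1\}$, a standard filter for each sensor, and a rational $\theta$. For every choice of $N_1(N)$:*

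1. *If $M$ halts, then for all large even $N$ there are sampling times in $\{0,T/N,\dots,(N-1)T/N\}$ that, with the prescribed filters, give $d_{\mathsf a}\le\theta$.*
2. *If $M$ does not halt, then for every even $N$ all linear samplers give $d_{\mathsf a}\ge\theta+c$.*

**Theorem 2 (Reconstruction of the corrupted signals).** *Theorem 1 also holds for $d_{\mathsf b}$, with $r_i\in\{0,\frac12,1\}$.*

**Theorem 3 (A multiband support with no filters).** *Replace the band by the $N$ frequencies*
$$\ell+N^2\nu(\ell),\quad 1\le\ell\le N,\qquad \nu(\ell)=\begin{cases}4,&H_\star(\ell)=1,\\1,&H_\star(\ell)=-1.\end{cases}\tag{2}$$
*Then Theorems 1 and 2 hold with part 1 achieved by plain samplers, each using points of a translate of the grid.*

We take $c$ rational and small enough to serve in all three theorems.

**Corollary.** *Consider either distortion, and any one of these classes: filtered samplers; grid samplers with prescribed standard filters; plain samplers on the support (2).*

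- *(a) No algorithm estimates $d^*$ to within $c/3$ on all instances.*
- *(b) If an algorithm lists valid rational lower bounds on $d^*$, then on some instance all its bounds are at most $d^*-c/2$.*
- *(c) The least even $N$ at which distortion at most $d^*+c/2$ is achievable is not bounded by any computable function of the instance.*

**Proof.** An estimate as in (a) would separate $d^*\le\theta$ from $d^*\ge\theta+c$, and so decide halting. If (b) failed, a bound above $\theta$ would be listed exactly when $M$ does not halt, so the non-halting machines could be enumerated.

Suppose a bound as in (c) exists. For each even $N$ up to that bound, decide whether the polynomial (3) below takes a value less than $\theta+c$ subject to $\operatorname{rank}K_i\le m_i$. This is possible by Tarski's theorem, and the same applies to $d_{\mathsf b}$. The answer is yes for some such $N$ exactly when $M$ halts. ∎

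**Theorem 4 (A single band with no filters).** *Let $N_1/N\to\beta$, with $\beta\ge0$ rational. For every instance, the least values of $d_{\mathsf a}$ and of $d_{\mathsf b}$ over plain samplers converge as $N\to\infty$. An algorithm computes both limits to any given accuracy from $\beta$ and the instance.*

*Discussion 1.* A filter is useless for one signal [2]. For many correlated signals, Theorems 1 and 4 show that it turns a computable tradeoff into an uncomputable one. By part (b) of the Corollary, no effectively generated family of inequalities can be tight on all filtered instances.

*Discussion 2.* The constant $c$ is very small, and we have not evaluated it. We do not settle the filtered problem for $\Gamma=\eta I$ or for bounded $k$. The algorithm of Theorem 4 is an exhaustive search and gives no closed form.

## 3 Problem Formulation

### 3.1 Reconstruction as low-rank approximation

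Put $c_\ell=A_\ell-\sqrt{-1}B_\ell$ and
$$z_j=N^{-1/2}\sum_\ell c_\ell\, e(\ell j/N),\qquad 0\le j<N.$$
The frequencies form a complete residue system modulo $N$, so $(c_\ell)\mapsto z$ is unitary. Hence $\mathbf X=(\operatorname{Re}z,\operatorname{Im}z)$ is a standard Gaussian vector in $\mathbb R^N\oplus\mathbb R^N$, and $S(jT/N)=\sqrt N\operatorname{Re}z_j$. Define $\mathbf X_i$ from $S_i$ in the same way.

By Parseval's identity, the estimator $\hat{\mathbf X}=\sum_iK_i\mathbf X_i$ has normalized error
$$\frac{\mathbb E|\mathbf X-\hat{\mathbf X}|^2}{2N}=1-2\sum_i\tau(K_i)+\sum_{i,j}(1+\Gamma_{ij})\,\tau(K_iK_j^{\mathsf T}).\tag{3}$$
With linear samplers, the conditional expectation has this form with $\operatorname{rank}K_i\le m_i$.

### 3.2 Some helpful facts

**(i)** An all-pass filter followed by sampling at distinct grid points returns $\sqrt N A\mathbf X_i$ plus noise, where $A$ has orthonormal rows. Call $A^{\mathsf T}A$ the *projection of the sampler*. If $K=KA^{\mathsf T}A$, then applying $N^{-1/2}KA^{\mathsf T}$ to the samples gives $K\mathbf X_i$ plus independent noise. This noise adds $s_i\|K\|^2$ to (3).

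**(ii)** The constant filter $e(-\vartheta/2\pi)$ with all $N$ grid points has projection
$$\Pi_\vartheta=\begin{pmatrix}\cos^2\vartheta&\cos\vartheta\sin\vartheta\\ \cos\vartheta\sin\vartheta&\sin^2\vartheta\end{pmatrix}\otimes I_N .$$

**(iii)** The response $H_\star$ is even, $N$-periodic and $\pm1$-valued. It therefore acts as $z\mapsto Uz$ for a real circulant reflection $U$. Let $Z$ be an $N\times N$ sign matrix, and sample at the grid points where $Z$ equals $+1$ (respectively $-1$). The projection is $\frac12(I\pm Z)\oplus0$ with no filter, and $\frac12(I\pm UZU)\oplus0$ after $H_\star$.

**(iv)** If $K=KQ$ for a projection $Q$, then for every $B$,
$$\|K-B\|^2=\|K-BQ\|^2+\|BQ^\perp\|^2 .$$

## 4 Proofs

A **system of size $C$** is a finitely supported rational probability distribution on noncommutative polynomials $p$. Each $p$ is a signed sum of at most $C$ monomials of degree at most $C$. Repeated and empty monomials are allowed. If reflections $R$ of a common dimension are substituted for the variables, the **defect** is $\mathbb E_p\|p(R)\|^2$.

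### 4.1 From machines to short identities

**Lemma 1.** *There is an absolute $\varepsilon_1>0$ such that from $M$ one can compute a system $\mathcal Q$ of size 6 with the following properties. If $M$ halts, some reflections that are signed permutation matrices have defect $0$. Otherwise every assignment has defect at least $\varepsilon_1$.*

**Proof.** Take the game of Lemma 4 in Appendix A. For a question pair $xy$, let $\mathcal A_{xy}$ be the set of accepted answer pairs. Fixing the readable bits cuts it into affine spaces, which we call fibres.

Let $\mathcal F_{xy}$ be the vector space of functions $\mathcal A_{xy}\to\mathbb F_2$ that are affine on each fibre. Let $\mathcal F_x$ be the space of linear functions of the answer to $x$. Introduce variables $X_{xy,f}$ for $f\in\mathcal F_{xy}$ and $X_{x,f}$ for $f\in\mathcal F_x$.

Draw $xy$ from the game's distribution and $g$ uniformly from $\mathcal F_{xy}$. Write $[h]=X_{xy,h+g}X_{xy,g}$. Output one of the following seven polynomials with equal probability, all further functions being independent and uniform.

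- $X_fX_{f'}-X_{f+f'}$, in the family $\mathcal F_{xy}$, $\mathcal F_x$ or $\mathcal F_y$.
- $X_{xy,g+1}+X_{xy,g}$.
- $2[uf]-1-[u]-[f]+[u][f]$, where $f\in\mathcal F_{xy}$ and $u$ is constant on fibres.
- $X_{x,f}-[f]$ with $f\in\mathcal F_x$, or the same with $y$. In the bracket, $f$ is regarded as a function on $\mathcal A_{xy}$.

*Suppose $M$ halts.* Take the perfect strategy of Lemma 4 and set
$$X_{x,f}=\sum_a(-1)^{f(a)}P^x_a,\qquad X_{xy,f}=\sum_{(a,b)\in\mathcal A_{xy}}(-1)^{f(a,b)}P^x_aP^y_b .$$
The products $P^x_aP^y_b$ form a projective measurement supported on $\mathcal A_{xy}$, so all the polynomials vanish. Each $X_{x,f}$ is a product of observables.

The joint eigenspaces of the readable observables of $x$ and $y$ are coordinate subspaces, invariant under all observables of $x$ and $y$. On each of them, $X_{xy,f}$ is plus or minus a product of observables. Thus all these matrices are signed permutations.

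*Suppose an assignment has defect $\varepsilon$.* Apply Lemma 5 to each family, replacing $X_f$ by $\sum_\chi(-1)^{\chi(f)}P_\chi$. Given $xy$, every variable occurring in a test is uniform in its family. The new defect is therefore $O(\varepsilon)$, and now $[h]=\sum_\chi(-1)^{\chi(h)}P^{xy}_\chi$.

Call a functional $\chi$ on $\mathcal F_{xy}$ *good* if $\chi(1)=1$ and $\chi(uf)=\chi(u)\chi(f)$ for all $u,f$ as above. A nonzero bilinear form over $\mathbb F_2$ is nonzero on at least a quarter of all pairs. The second and third kinds of test thus give
$$\mathbb E_{xy}\sum_{\chi\text{ not good}}\tau(P_\chi^{xy})=O(\varepsilon).$$
A good $\chi$ equals $1$ on the indicator $u$ of some fibre, and then $\chi(f)=\chi(uf)$. So it is a linear functional on the affine functions of that fibre, sending $1$ to $1$. Hence it is evaluation at an accepted answer pair.

The functionals on $\mathcal F_x$ are the answers to $x$, so the rounded families $\mathcal F_x$ define a strategy $(P^x_a)$. Each $\chi$ on $\mathcal F_{xy}$ restricts to answers $a(\chi),b(\chi)$. Put
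$$\bar P_a=\sum_{a(\chi)=a}P^{xy}_\chi,\qquad \bar P'_b=\sum_{b(\chi)=b}P^{xy}_\chi .$$
By Parseval's identity, the last tests say that $\sum_a\|P^x_a-\bar P_a\|^2$ and $\sum_b\|P^y_b-\bar P'_b\|^2$ have mean $O(\varepsilon)$. Twice their sum bounds $\sum_{a,b}\|P^x_aP^y_b-\bar P_a\bar P'_b\|^2$. The strategy therefore loses with probability
$$\mathbb E_{xy}\sum_{(a,b)\notin\mathcal A_{xy}}\|P^x_aP^y_b\|^2\le 2\,\mathbb E_{xy}\sum_{\chi\text{ not good}}\tau(P^{xy}_\chi)+O(\varepsilon)=O(\varepsilon).$$
If $M$ does not halt, this probability is at least $1/2$. ∎

### 4.2 From signed permutations to sampling patterns

**Lemma 2.** *There are absolute constants $C$ and $\varepsilon_2>0$ such that from $M$ one can compute a system $\mathcal P$ of size $C$ with the following properties. Its variables, called letters, are labelled plain or filtered.*

1. *If $M$ halts and $\zeta>0$, then for all large even $N$ there is an $N\times N$ assignment with defect at most $\zeta$ of this form: each plain letter is a sign matrix of trace zero, and each filtered letter is $UZU$ for such a matrix $Z$.*
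2. *If $M$ does not halt, every assignment of real reflections has defect at least $\varepsilon_2$.*

**Proof.** Write $\mathsf p$ for plain and $\mathsf f$ for filtered. Give each variable $X$ of $\mathcal Q$ a word $w_X$ in its own new letters, with label pattern
$$(\mathsf{pfp\,p\,pfp})^{56}\,\mathsf{pp}.\tag{4}$$
To sample from $\mathcal P$, draw $q$ from $\mathcal Q$. With probability $1/2$, output $q$ with each $X$ replaced by $w_X$. Otherwise choose a uniform occurrence of a variable $X$ in $q$, and output $w_X$ minus its reversal.

*Part 2.* The value $G$ of $w_X$ is orthogonal, and the reversal has value $G^{\mathsf T}$. Comparing eigenvalues gives
$$\|G-\operatorname{sgn}(G+G^{\mathsf T})\|\le\|G-G^{\mathsf T}\| .$$
So the reflections $\operatorname{sgn}(G+G^{\mathsf T})$ have $\mathcal Q$-defect at most a constant times the $\mathcal P$-defect. Now apply Lemma 1.

*Part 1, on bits.* We first work on $(\mathbb R^2)^{\otimes d}$, with Pauli matrices $\mathsf Z_j,\mathsf X_j$ and Hadamard matrix $\mathsf H$. Plain letters will be $\pm1$-valued functions of the $\mathsf Z_j$, and filtered letters will be such functions of the $\mathsf X_j$.

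On two bits, let $D=\operatorname{diag}(1,1,1,-1)$ and $D'=\mathsf H^{\otimes2}D\,\mathsf H^{\otimes2}$. Conjugation by $I\otimes\mathsf H$ turns $DD'D$ into three alternating controlled-NOT gates, which form a swap. Hence
$$DD'D=\mathsf H^{\otimes2}\cdot\mathrm{SWAP}.$$
Consider an XOR gate $G$ (Appendix B) with an even number of target bits. Pair up the targets and apply $DD'D$ to every pair. The resulting reflection $W$ has pattern $\mathsf{pfp}$, and $WGW$ is a sign matrix. Thus $G$ has pattern $\mathsf{pfp\,p\,pfp}$.

Take the solution of Lemma 1. Form a direct sum of copies and pad with an identity block to reach a large dimension $2^n$. The padding can be an arbitrarily small fraction of the dimension. Each variable is now an involution of $\mathbb F_2^n$ times a sign matrix.

Realize the involutions by Theorem 5 in Appendix B, which uses one encoding for all of them. Use the last two letters of (4) for the signs and for the identity. Then every $w_X$ equals $X\otimes I$ on a common invariant subspace of relative dimension arbitrarily close to $1$. The defect can therefore be made less than $\zeta/2$.

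Now add two bits. Multiply every plain letter by $\mathsf Z$ on the first, and every filtered letter by $\mathsf X$ on the second. All letters acquire trace zero. The words do not change, because (4) has an even number of letters of each kind. From now on the total number $d$ of bits is fixed.

*Part 1, on the grid.* For $1\le j\le2J$, define
$$Z_j=\operatorname{diag}\big((-1)^{\lfloor t/L^j\rfloor}\big)_{0\le t<N},\qquad F_j=\operatorname{sgn}(V_j+V_j^{\mathsf T}),$$
where $V_j$ is the cyclic shift by $L^j$. Note that $L$ is even and $L^{2J}\le\sqrt N$. We claim that
$$\|Z_lF_jZ_l-(-1)^{\delta_{jl}}F_j\|=O(L^{-1/8}).\tag{5}$$

Let $h$ be odd. Apart from wrap-around, a shift by $hL^j$ preserves $Z_l$ for $l<j$ and negates it for $l=j$. For $l>j$ it changes a fraction $O(|h|/L)$ of the entries. Wrap-around affects a fraction at most $|h|/L$. Therefore
$$\|Z_lV_j^hZ_l-(-1)^{\delta_{jl}}V_j^h\|=O\big(\sqrt{|h|/L}\big).$$

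The Fejér mean of $\operatorname{sgn}\cos$ of order $m=\lfloor L^{1/4}\rfloor$ has only odd harmonics, with coefficients bounded by $1$. At distance $x$ from the jumps, its error is $O(\min(1,1/(mx)))$. The eigenvalues of $V_j$ are equidistributed over the roots of unity of some order at least $\sqrt N$. So this mean, evaluated at $V_j$, is within $O(m^{-1/2})$ of $F_j$. The left side of (5) is thus $O(m^{-1/2}+m^{3/2}L^{-1/2})$, as claimed.

By (1),
$$U=\prod_{j\le J}\tfrac12\big(I+F_{2j-1}+F_{2j}-F_{2j-1}F_{2j}\big).$$
Negating $F_{2j}$ multiplies this product by $F_{2j-1}$. Since $JL^{-1/8}\to0$, (5) gives $Z_{2j}UZ_{2j}=UF_{2j-1}+o(1)$. Equivalently,
$$UZ_{2j}U=F_{2j-1}Z_{2j}+o(1),$$
with errors measured in $\|\cdot\|$.

Substitute $\mathsf Z_j\mapsto Z_{2j-1}$ and $\mathsf X_j\mapsto UZ_{2j}U$ for $j\le d$. Each of these two families consists of commuting reflections. By (5), they satisfy the mixed Pauli relations up to $o(1)$.

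Every fixed word therefore reduces, up to $o(1)$, to its Pauli normal form. A nontrivial normal form has normalized trace $o(1)$, since it anticommutes with some generator up to $o(1)$. Hence the normalized trace of every fixed polynomial tends to its value on Pauli matrices, and so does the defect.

Plain letters have become sign matrices, and filtered letters have become $U$-conjugates of sign matrices. Their normalized traces are $o(1)$. Flipping $o(N)$ signs makes the traces zero and changes the defect by $o(1)$. ∎

### 4.3 From identities to a quadratic cost

We attach sensors to $\mathcal P$, naming each by its $2N\times2N$ reconstruction matrix. A *position* $u$ is an occurrence of a letter $\alpha(u)$ in one of the polynomials $p$.

| Sensors | Rank at most | Role |
|---|---|---|
| $K_0,K_1,K_2,K_3$ | $N$ | fix a reference subspace |
| $K_\alpha^+,K_\alpha^-$ for each letter $\alpha$ | $N/2$ | hold a reflection |
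| $K_u^+,K_u^-$ for each position $u$ | $N/2$ | multiply by that reflection |

For a rational $\delta\in(0,1)$, put
$$\Delta_u^\pm=\delta^{-1}(K_u^\pm-K_{\alpha(u)}^\pm),\qquad Y_u=\Delta_u^+-\Delta_u^-,\qquad Y_\circ=K_1+K_3 .$$
Let $u'$ be the position before $u$ in its monomial, or $\circ$ if there is none. Let $\operatorname{end}(w)$ be the last position of the monomial $w$, or $\circ$ if $w$ is empty. Writing $p=\sum_w\pm w$ and $\alpha=\alpha(u)$, define
$$\begin{aligned}
E_1&=\sum_{j=0}^2\|K_j-I\|^2+\|K_0+K_1+K_2-\tfrac32I\|^2\\
&\quad+\mathbb E_p\sum_{u\in p}\Big(\|K_\alpha^+-I\|^2+\|K_\alpha^--I\|^2+\|K_\alpha^++K_\alpha^--K_0\|^2\Big),\\
E_2&=\|K_3-(2K_0-I)\|^2,\\
E_3&=\mathbb E_p\Big(\sum_{u\in p}\|\Delta_u^++\Delta_u^--Y_{u'}\|^2+\Big\|\sum_w\pm Y_{\operatorname{end}(w)}\Big\|^2\Big),\\
E_4&=\mathbb E_p\sum_{u\in p}\big(\|\Delta_u^+\|^2+\|\Delta_u^-\|^2\big).
\end{aligned}$$
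Let $\bar n\le C^2$ be the mean number of positions in $p$. Set
$$\Phi=\delta^{-8}E_1+\delta^{-2}(E_2+E_3)+E_4,\qquad b=\tfrac32\delta^{-8}(1+\bar n)+\tfrac12\delta^{-2}.$$

**Lemma 3.** *For a sufficiently small absolute $\delta$, the following hold.*

1. *If $M$ halts, then for all large even $N$ there are matrices $K_i$ of operator norm at most $2$ with $\Phi\le b+C^2$. Each satisfies $K_i=K_iQ_i$, where $Q_i$ is the projection of a grid sampler of the listed rank. Its filter is standard and is determined by $\mathcal P$.*
2. *If $M$ does not halt, then $\Phi>b+C^2+4$ for every even $N$ and all real matrices obeying the rank bounds.*

**Proof of part 1.** Take the reflections $R_\alpha$ of Lemma 2 with $\zeta=\delta^2$, extended by zero to $\mathbb R^N\oplus\mathbb R^N$. Put
$$K_0=\Pi_0,\quad K_1=\Pi_{\pi/3},\quad K_2=\Pi_{-\pi/3},\quad K_3=(2\Pi_0-I)\Pi_{-\pi/3}.$$
Then $K_0+K_1+K_2=\frac32I$, and
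$$Y_\circ=\begin{pmatrix}1/2&0\\ \sqrt3/2&0\end{pmatrix}\otimes I_N,\qquad Y_\circ^{\mathsf T}Y_\circ=\Pi_0 .$$
Put $K_\alpha^\pm=\frac12(\Pi_0\pm R_\alpha)$. Going along each monomial, put $K_u^\pm=(I+\delta Y_{u'})K_{\alpha(u)}^\pm$. Then $Y_u=Y_{u'}R_{\alpha(u)}$ and $\Delta_u^++\Delta_u^-=Y_{u'}$. It follows that
$$E_1=\tfrac32(1+\bar n),\qquad E_2=\tfrac12,\qquad E_3\le\tfrac12\delta^2,\qquad E_4=\tfrac12\bar n .$$
Hence $\Phi\le b+C^2$. Facts (ii) and (iii) supply the samplers.

**Proof of part 2.** Assume $\Phi\le b+C^2+4$. We construct reflections with defect $O(\delta)$.

*Step 1: every excess is small.* For each sensor choose a projection $Q_i$ of exactly the listed rank with $K_i=K_iQ_i$. Put $\Pi=Q_0$ and $G_j=2Q_j-I$.

Let $\kappa=E_1-\frac32(1+\bar n)$. By Fact (iv), $\kappa$ is obtained from $E_1$ by replacing each $\|K_i-I\|^2$ with $\|K_i-Q_i\|^2$. In particular $\|2K_0-I-G_0\|\le2\sqrt\kappa$. Fact (iv) then gives
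$$E_2\ge\|K_3-(2K_0-I)Q_3\|^2+\tfrac12-3\sqrt\kappa .$$
Since $3\delta^{-2}\sqrt\kappa\le\frac12\delta^{-8}\kappa+5$, we obtain
$$\kappa=O(\delta^8),\quad \|K_3-G_0Q_3\|=O(\delta),\quad E_3=O(\delta^2),\quad E_4=O(1).\tag{6}$$

*Step 2: the reflections.* Choose a projection $P_\alpha^+\le\Pi$ of rank $N/2$ whose range contains that of $\Pi Q_\alpha^+$. Put $P_\alpha^-=\Pi-P_\alpha^+$. Then $R_\alpha=P_\alpha^+-P_\alpha^-$ is a reflection on the range of $\Pi$.

Let $\gamma_\alpha=\|Q_\alpha^++Q_\alpha^--\Pi\|$. Since $P_\alpha^+Q_\alpha^+=\Pi Q_\alpha^+$,
$$\|P_\alpha^+-Q_\alpha^+\|^2=2\tau(\Pi^\perp Q_\alpha^+)\le2\gamma_\alpha,\qquad \|P_\alpha^--Q_\alpha^-\|\le\gamma_\alpha+\sqrt{2\gamma_\alpha}.$$
By (6), $\mathbb E_p\sum_u\gamma_{\alpha(u)}^2=O(\delta^8)$. Using Cauchy–Schwarz and then the bound on $E_4$, we get
$$\mathbb E_p\sum_u\|K_{\alpha(u)}^\pm-P_{\alpha(u)}^\pm\|^2=O(\delta^4),\qquad \mathbb E_p\sum_u\|K_u^\pm-P_{\alpha(u)}^\pm\|^2=O(\delta^2).\tag{7}$$

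*Step 3: the products.* Define the linear map
$$\psi(B)=\Pi^\perp(B+B^{\mathsf T})\Pi .$$
It satisfies $\|\psi(B)\|_1\le2\|B\|$. For a projection $P\le\Pi$, we have $\psi(P)=0$ and
$$\psi(B)P^\perp=\Pi^\perp P^\perp(B+B^{\mathsf T})P^\perp\Pi .$$
Lemma 6 in Appendix A therefore gives, with $\alpha=\alpha(u)$,
$$\|\psi(\Delta_u^\pm)(I-P_\alpha^\pm)\|_1\le\delta^{-1}\big(\|K_u^\pm-P_\alpha^\pm\|^2+2\|K_\alpha^\pm-P_\alpha^\pm\|\big).$$

Write $\approx$ when the $\|\cdot\|_1$ errors, summed over the positions of $p$ and averaged over $p$, are $O(\delta)$. By (7), $\psi(\Delta_u^\pm)\approx\psi(\Delta_u^\pm)P_\alpha^\pm$. Since $P_\alpha^\pm R_\alpha=\pm P_\alpha^\pm$ and $E_3=O(\delta^2)$,
$$\psi(Y_u)\approx\psi(\Delta_u^++\Delta_u^-)R_\alpha\approx\psi(Y_{u'})R_\alpha .$$
Iterate this along each monomial and use the last term of $E_3$. With the empty monomial read as $\Pi$, we obtain
$$\mathbb E_p\|\psi(Y_\circ)\,p(R)\|_1=O(\delta).\tag{8}$$

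*Step 4: cancelling $\psi(Y_\circ)$.* Since $\Pi^\perp G_0=-\Pi^\perp$ and $G_0\Pi=\Pi$, we have $\psi(G_0Q_3)=0$. By (6), $\psi(Y_\circ)$ is therefore within $O(\delta)$ of $B_0=2\Pi^\perp Q_1\Pi$.

Also by (6), $G_0+G_1=-G_2+O(\delta^4)$. Squaring gives $G_0G_1+G_1G_0=-I+O(\delta^4)$. Compressing by $\Pi$ gives $\Pi Q_1\Pi=\frac14\Pi+O(\delta^4)$. Thus
$$B_0^{\mathsf T}B_0=4\big(\Pi Q_1\Pi-(\Pi Q_1\Pi)^2\big)=\tfrac34\Pi+O(\delta^4).$$
The operator norms of $B_0$ and $p(R)$ are at most $2$ and $C$. Multiplying by $B_0^{\mathsf T}$ in (8) yields $\mathbb E_p\|p(R)\|_1=O(\delta)$, and hence $\mathbb E_p\|p(R)\|^2=O(\delta)$. For a small absolute $\delta$, this contradicts Lemma 2. ∎

### 4.4 Proof of Theorem 1

Fix $\delta$ as in Lemma 3. Let $k$ be the number of sensors in Section 4.3, and give them the rates $1$ or $\frac12$ shown in the table. For a rational $0<\xi\le1/(9k)$, expand
$$\Phi':=\Phi+\|I\|^2+\xi\sum_i\|K_i-I\|^2=v-2\sum_ig_i\tau(K_i)+\sum_{i,j}\Lambda_{ij}\tau(K_iK_j^{\mathsf T}).$$
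The coefficients are rational and do not depend on $N$. The cost $\Phi$ is a nonnegative combination of squares, and the added terms make $\begin{pmatrix}v&g^{\mathsf T}\\ g&\Lambda\end{pmatrix}$ positive definite.

Each $g_i$ is a constant plus $\xi$, so we can choose $\xi$ with all $g_i\ne0$. Output
$$\Gamma_{ij}=\frac{v\Lambda_{ij}}{g_ig_j}-1,\qquad s_i=\frac{v}{4kg_i^2},\qquad \theta=\frac{b+C^2+4}{v}.$$
The matrix $\Gamma$ is congruent to the Schur complement $\Lambda-gg^{\mathsf T}/v$, so it is positive definite. Evaluated at the matrices $(g_i/v)K_i$, expression (3) equals $\Phi'/v$.

If $M$ halts, the matrices of Lemma 3 give $\Phi'\le b+C^2+2$. By Fact (i), sampling noise adds at most $4\sum_is_ig_i^2/v^2=1/v$. Hence
$$d_{\mathsf a}\le\theta-1/v.\tag{9}$$

If $M$ does not halt, then $\Phi'\ge\Phi+1$ gives $d_{\mathsf a}\ge\theta+1/v$ for all linear samplers. Finally, $v$ is the value of $\Phi'$ at zero, so
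$$v\le\delta^{-8}(6+2C^2)+\delta^{-2}+2 .$$
Take $c$ to be the reciprocal of this absolute constant. ∎

### 4.5 Proofs of Theorems 2 and 3

*Theorem 2.* Take the instance of Theorem 1 and form the $k+1$ signals $aS,\ a\gamma S_1,\dots,a\gamma S_k$. The first gets rate $0$. The others keep their rates and filters, with noise levels $a^2\gamma^2s_i$.

Choose a rational $\gamma>0$ with $\gamma^2\sum_i(1+\Gamma_{ii})\le c/4$. The covariance of these signals is positive definite. For a large rational $a$, it remains so after subtracting the all-ones matrix. They are therefore distributed as the corrupted signals of a new instance.

For corresponding samplers, the new $d_{\mathsf b}$ is a weighted average of the old $d_{\mathsf a}$ and other numbers in $[0,1]$. The latter have total weight at most $c/4$. The threshold $\theta+c/4$ thus works with gap $c/2$. ∎

*Theorem 3.* The frequencies (2) again form a complete residue system modulo $N$, and the lower bound is unchanged. At time $T(j/N+x/N^2)$ with $0\le x<1$, the frequency $\ell+N^2\nu(\ell)$ has phase
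$$e(\ell j/N)\,e(x\nu(\ell))\,\big(1+O(1/N)\big).$$
For $x=0,\frac12,\frac13,\frac23$, the factor $e(x\nu(\ell))$ equals $1$, $H_\star(\ell)$, $-e(-1/6)$ and $-e(1/6)$, respectively.

Plain sampling on these four translates therefore reproduces the matrices $A$ of Fact (i), up to sign and an error $O(1/N)$ in operator norm. With the signs corrected, the same estimator has its error changed by $o(1)$. The margin in (9) absorbs this. The passage to $d_{\mathsf b}$ is as above. ∎

### 4.6 Proof of Theorem 4

Here the constants in $O(\cdot)$ are computable from the instance. The signal at time $xT/N$ is
$$\sqrt N\operatorname{Re}\sum_j\varphi_N(x-j)z_j=\sqrt N\,u_x^{\mathsf T}\mathbf X,\qquad \varphi_N(x)=\frac1N\sum_\ell e(\ell x/N).$$
The vector $u_x$ has length one, and $|\varphi_N(x)|\le1/(2\operatorname{dist}(x,N\mathbb Z))$.

Let $\mathsf C$ be the positive definite covariance of one coefficient of $(S,S_1,\dots,S_k)$. The error covariance of $(\mathbf X,\mathbf X_1,\dots,\mathbf X_k)$ is
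$$\Big(\mathsf C^{-1}\otimes I+\Big[0\oplus\bigoplus_i s_i^{-1}\sum_{x\text{ used by }i}u_xu_x^{\mathsf T}\Big]\Big)^{-1}.$$
Its operator norm is at most that of $\mathsf C$. By the resolvent identity, replacing the $u_x$ by vectors $u_x'$ of length at most one changes either distortion by
$$O\Big(N^{-1}\sum_{i,x}|u_x-u_x'|\Big).\tag{10}$$

Fix a large square integer $B$, and cut $[0,N)$ into blocks of length $B$. Call a time *interior* if it lies in a complete block, at distance at least $\sqrt B$ from its ends.

Shifting all times cyclically by a common integer preserves the distortion. On average over these shifts, a fraction $O(B^{-1/2}+B/N)$ of the samples is not interior. By (10), deleting them after a suitable shift costs that much. Extra samples never hurt, so up to this error we may optimize over designs with at most $m_i$ times for sensor $i$, all interior.

For an interior time, restrict $u_x$ to the coordinates of its block. This changes $u_x$ by $O(B^{-1/4})$. It therefore changes the distortion of every interior design by $O(B^{-1/4})$.

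The blocks are now independent. Up to $O(B/N)$, the distortion is the average of their distortions, each of which lies in $[0,1]$. Only a fraction $O(1/B)$ of the blocks can contain more than $B^2$ samples. Emptying those blocks costs $O(1/B)$.

As $N\to\infty$, $\varphi_N(x)$ tends to $\int_\beta^{\beta+1}e(xy)\,dy$ uniformly on $[-B,B]$. So the best distortion of a block with sample counts $\mathbf n=(n_1,\dots,n_k)$ tends to a number $f_B(\mathbf n)$. This number is the minimum of a computable continuous function on a box, and is therefore computable. The optimum of the block problem tends to the value of the finite linear program
$$\min\Big\{\sum_{\mathbf n}w_{\mathbf n}f_B(\mathbf n):\ w_{\mathbf n}\ge0,\ \sum_{\mathbf n}w_{\mathbf n}=1,\ \sum_{\mathbf n}w_{\mathbf n}n_i\le r_iB\ \text{ for all }i\Big\},$$
where $\sum_in_i\le B^2$.

Both the lower and the upper limit of the original optimum lie within $O(B^{-1/4})$ of this computable value. Letting $B$ grow proves the theorem. ∎

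## Appendix A. Lemmas

A *tailored game* has a finite set of questions and a rational distribution on question pairs $xy$. Answers are bit strings in which certain positions are designated *readable*. Once $xy$ and the readable bits of both answers are fixed, acceptance is a system of affine equations over $\mathbb F_2$.

A *strategy* assigns to each question a projective measurement $(P^x_a)$, all on one finite-dimensional complex space. It answers $(a,b)$ with probability $\tau(P^x_aP^y_b)$. Its *observables* are the reflections $\sum_a(-1)^{a_j}P_a^x$.

**Lemma 4 (Bowen, Chapman and Vidick [8, Theorem 1.1]).** *From a Turing machine $M$ one can compute a tailored game with the following properties.*

- *If $M$ halts, some strategy wins with probability one. Its observables are signed permutation matrices, the readable ones are diagonal, and the measurements of any two questions asked together commute.*
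- *If $M$ does not halt, every strategy wins with probability at most $1/2$.*

**Lemma 5.** *Let $(X_f)$ be reflections indexed by a finite $\mathbb F_2$-vector space, and let $\varepsilon=\mathbb E_{f,g}\|X_fX_g-X_{f+g}\|^2$. There is a projective measurement $(P_\chi)$ on the same space, indexed by linear functionals, with*
$$\mathbb E_f\Big\|X_f-\sum_\chi(-1)^{\chi(f)}P_\chi\Big\|^2=O(\varepsilon).$$

**Proof.** The Hermitian matrices $Y_\chi=\mathbb E_f(-1)^{\chi(f)}X_f$ satisfy $\sum Y_\chi^2=I$ and $\sum\tau(Y_\chi^3)=1-\varepsilon/2$. Hence $\sum\|Y_\chi-Y_\chi^2\|^2\le\varepsilon$. By Cauchy–Schwarz, $\sum\tau(Y_\chi^4)\ge1-\varepsilon$.

We use de la Salle's theorem [13, Theorem 1.2]. It states that if positive matrices $A_\chi$ sum to $I$ and $\sum\tau(A_\chi^2)>1-\varepsilon'$, then some projective measurement on the same space satisfies $\sum\|A_\chi-P_\chi\|^2<9\varepsilon'$. Apply it with $A_\chi=Y_\chi^2$ and $\varepsilon'=2\varepsilon$, and conclude by Parseval's identity. If $\varepsilon=0$, the $Y_\chi$ are already projections. ∎

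**Lemma 6.** *If $P$ is a real projection and $K$ is a real matrix with $\operatorname{rank}K\le\operatorname{rank}P$, then $\|P^\perp KP^\perp\|_1\le\frac12\|K-P\|^2$.*

**Proof.** Let $B=P^\perp BP^\perp$ have operator norm at most one. By the Eckart–Young theorem, $P$ is a best approximation to $P+B$ among matrices of at most its rank. So $\|K-P-B\|^2\ge\|B\|^2$, which says $2\tau(B^{\mathsf T}K)\le\|K-P\|^2$. Maximize over $B$. ∎

## Appendix B. Permuting in place with a bounded number of gates

An *XOR gate* on $\mathbb F_2^d$ selects a set of target bits and adds to them an arbitrary function of the remaining bits.

Arbitrary permutations have constant-depth circuits based on indicator-vector encodings [14]. Those encodings occupy a vanishing fraction of all states, so a normalized trace does not see them. We need almost every state to be valid. The toggling device used below for uninitialized memory comes from [15]; see also [16].

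**Theorem 5.** *Let $\Omega=\mathbb F_2^n$ with $n\ge1$, and let $\zeta>0$. There are $d$, a subset of $\mathbb F_2^d$ of density at least $1-\zeta$, and an identification of this subset with a product $\Omega\times\Theta$, with the following property. For every involution $\pi$ of $\Omega$, some product of $56$ XOR gates, each with an even number of target bits, acts on the subset as $\pi\times\mathrm{id}$.*

**Proof.** The memory consists of a string $y\in\mathbb F_2^\Omega$ and an array of cells $(s,u)\in\{0,1\}\times\Omega$. Each cell holds an $h$-bit number, with $h$ even.

Call a state *valid* if the smallest number in the array occurs only once. The invalid fraction is at most $4|\Omega|^22^{-h}$, which is below $\zeta$ for large $h$.

Suppose a valid state has its minimum at $(s,p)$. Its $\Omega$-coordinate is $p$. Its $\Theta$-coordinate consists of $s$, row $s$ translated by $p$, row $1-s$, and $y$. So we must translate row $s$ by $p+\pi(p)$ and change nothing else.

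*Moving cells.* Let $\rho$ be an involution of a fixed set of cells, namely one row or both. It may depend on bits outside that set. Let $\alpha$ and $\beta$ be the arrays of first and second halves of those cells. The gates
$$\alpha\mathrel{+}=\rho\beta,\qquad \beta\mathrel{+}=\rho\alpha,\qquad \alpha\mathrel{+}=\rho\beta$$
produce $(\rho\beta,\rho\alpha)$. The same three gates with $\rho=\mathrm{id}$ then exchange the halves. So $\rho$ costs six gates.

*Moving cells according to their contents.* Let $y\mapsto\rho(y)$ be a homomorphism from $\mathbb F_2^\Omega$ to such involutions. Let $\phi$ be an $\mathbb F_2^\Omega$-valued function of the array that is unchanged by every $\rho(y)$. Perform
$$\rho(y),\qquad y\mathrel{+}=\phi,\qquad \rho(y),\qquad y\mathrel{+}=\phi .$$
This restores $y$ and applies $\rho(y+\phi)\rho(y)=\rho(\phi)$. It costs fourteen gates, all with an even number of target bits.

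We use this operation four times.

1. Let $y_u$ control the exchange of cells $(0,u)$ and $(1,u)$. Let $\phi_u=1$ exactly when one of these two cells holds the minimum of the array.
2. Let $y_0$ control the translation of row $0$ by $u+\pi(u)$, where $u$ is the first position of the minimum of row $1$. Let $\phi_0=1$ exactly when row $1$ has a strictly smaller minimum than row $0$. The other coordinates of $\phi$ are zero.
3. Repeat step 2 with the rows interchanged.
4. Repeat step 1 with the pairs $(0,u)$ and $(1,\pi(u))$.

In each step $\phi$ has the required invariance.

Start from a valid state with its minimum at $(s,p)$, and let $b$ be the content of $(1-s,p)$. Step 1 exchanges these two numbers. Steps 2 and 3 leave row $1-s$ alone and translate row $s$ by $p+\pi(p)$, which carries $b$ to $(s,\pi(p))$.

Since $\pi$ is an involution, step 4 pairs this cell with $(1-s,p)$. It returns $b$ to its original place and puts the minimum at $(s,\pi(p))$. The net effect is exactly the required translation of row $s$. ∎
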